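# A short proof of the unimodality criterion for shifted inverse stereographic normal distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture models for angular data are easiest to interpret when every component has a single mode. A shifted inverse stereographic normal density on the hypertorus has this property exactly when its covariance matrix has no eigenvalue above 1/2. The existing proof uses the gradient, the Hessian and Weyl's eigenvalue inequality. In this note we obtain both directions from *one derivative in one variable*, taken along rays in stereographic coordinates. The argument also covers the case where the largest eigenvalue equals 1/2, in which one step of the existing proof fails.

## 1 Introduction

Vectors of angles, such as the dihedral angles of a protein, take values in the *hypertorus*

$$\mathbb{T}_n := (\mathbb{R}/2\pi\mathbb{Z})^n$$

(see Mardia & Jupp (2000) for background). Clustered data of this kind are often described by mixtures, so it is useful to know which parameters make a component unimodal.

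For the *multivariate von Mises distribution*, Mardia & Voss (2014, Proposition 2.1) gave a sufficient condition. They write the critical point equation as a matrix applied to a vector, and show that the matrix is definite wherever a maximum can occur.

Selvitella (2019) studied the *inverse stereographic normal distribution* and gave unimodality conditions on the circle. The paper *Shifted inverse stereographic normal distributions as a flexible distribution family on the hypertorus*, cited below as [SISND], stated the criterion for the shifted, centered family in all dimensions. Its proof is the closest earlier work, and we know of no other for general $n$. It rests on three lemmas that compute the gradient and the Hessian in angular coordinates. Sufficiency is then argued by bounding the spectrum of a matrix with Weyl's inequality, and necessity by combining the Hessian with the symmetry of the density.

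In this work we replace the three lemmas and Weyl's inequality by the single identity (4) below. The theorem itself, and the observation that modes away from the center come in pairs, are due to [SISND]. Monotonicity along rays is the classical idea behind *star unimodality* (Olshen & Savage (1970), Dharmadhikari & Joag-Dev (1988)). Our contribution is to apply it in stereographic coordinates, where it decides both directions at once. No result from any of these works is used in the proof.

Section 2 defines the density and states the theorem. Section 3 gives two examples, the second of which compares the two proofs, and section 4 concludes. The complete proof is in Appendix B.

## 2 Methods

### 2.1 Stereographic projection

Fix a center $\mu \in \mathbb{T}_n$ and let

$$U_\mu := \{\alpha \in \mathbb{T}_n \mid \alpha_i - \mu_i \not\equiv \pi \pmod{2\pi} \text{ for all } i\}.$$

This set is open and dense in $\mathbb{T}_n$. The *stereographic coordinates*

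$$x_i = \tan\left(\frac{\alpha_i - \mu_i}{2}\right), \qquad i = 1, \ldots, n, \tag{1}$$

map $U_\mu$ diffeomorphically onto $\mathbb{R}^n$ and send $\mu$ to $0$.

### 2.2 Inverse stereographic normal distribution

**Definition 1 (Shifted inverse stereographic normal density).** *Let $\Sigma \in \mathbb{R}^{n \times n}$ be symmetric and positive definite, and put $C := (2\pi)^{-n/2} \det(\Sigma)^{-1/2}$. With $x$ as in (1), define*

$$
f_{\Sigma,\mu}(\alpha) :=
\begin{cases}
\displaystyle C\, e^{-\frac12 x^T \Sigma^{-1} x} \prod_{i=1}^n \frac{1}{1 + \cos(\alpha_i - \mu_i)}, & \alpha \in U_\mu, \\[2ex]
0, & \alpha \notin U_\mu.
\end{cases}
\tag{2}
$$

This is the density of [SISND]. That paper writes $\Sigma \succeq 0$, but its formula contains $\Sigma^{-1}$ and so also requires $\Sigma$ to be positive definite.

A *mode* is a point of local maximum on $\mathbb{T}_n$, and a density is *unimodal* if it has exactly one mode.

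**Theorem 1.** *The density $f_{\Sigma,\mu}$ is unimodal if and only if $\lambda_{max}(\Sigma) \le \frac12$. More precisely:*

*(a) If $\lambda_{max}(\Sigma) \le \frac12$, then $\mu$ is the only mode, the strict global maximum, and the only critical point in $U_\mu$.*

*(b) If $\lambda_{max}(\Sigma) > \frac12$, then $\mu$ is not a mode, and the global maximum is attained at two or more points.*

*Proof.* See Appendix B. $\square$

By (a) and (b), the criterion is the same whether one counts local or global maxima.

## 3 Examples

Neither example is needed for the proof.

### 3.1 Independent angles

For $n = 1$ and $\Sigma = \sigma^2$, the log-density in the coordinate (1) is $\log(1+x^2) - x^2/(2\sigma^2)$ up to a constant. Its derivative is

$$x\left(\frac{2}{1+x^2} - \frac{1}{\sigma^2}\right).$$

The only mode is $x = 0$ when $\sigma^2 \le \frac12$. Otherwise the modes are $x = \pm\sqrt{2\sigma^2 - 1}$. For diagonal $\Sigma$ the density factorizes, so it has $2^k$ modes, where $k$ is the number of diagonal entries above $\frac12$. The proof in Appendix B shows that this one-dimensional sign test still works along each ray when the angles are dependent.

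### 3.2 The boundary case

Let $\mu = 0$. To exclude critical points $\alpha \neq 0$, the proof in [SISND] claims that

$$A(\alpha) = \operatorname{Diag}\left(\cos^2\frac{\alpha_1}{2}, \ldots, \cos^2\frac{\alpha_n}{2}\right) - \frac12 \Sigma^{-1}$$

is negative definite whenever $\lambda_{max}(\Sigma) \le \frac12$. Inequality (24) of that paper asserts, for this purpose, that all eigenvalues of the diagonal term are below $1$. This fails as soon as one coordinate of $\alpha$ is zero, and the claim can fail with it:

$$n = 2, \quad \Sigma = \tfrac12 I_2, \quad \alpha = \left(0, \tfrac{\pi}{2}\right) \qquad \Longrightarrow \qquad A(\alpha) = \operatorname{Diag}\left(0, -\tfrac12\right).$$

The gap concerns only $\lambda_{max}(\Sigma) = \frac12$ with $n \ge 2$, and it does not arise in our argument. The right-hand side of (4) equals $2u^T A(\alpha) u$ for the single direction $u = x/\|x\|$. In the case $\lambda_{max}(\Sigma) \le \frac12$, this number is negative as soon as *one* coordinate of $\alpha$ is nonzero, even if $A(\alpha)$ is singular.

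## 4 Conclusion

In stereographic coordinates the log-density is a sum of terms $\log(1+x_i^2)$ minus a quadratic form. Its slope along a ray compares a number that is below $2$, and tends to $2$ at the origin, with a number whose minimum over all directions is $1/\lambda_{max}(\Sigma)$. This comparison gives the threshold $\frac12$, both implications and the case of equality.

## References

S. Dharmadhikari and K. Joag-Dev. *Unimodality, Convexity, and Applications*. Academic Press, 1988.

K. V. Mardia and P. E. Jupp. *Directional Statistics*. Wiley, 2000.

K. V. Mardia and J. Voss. Some fundamental properties of a multivariate von Mises distribution. *Communications in Statistics – Theory and Methods*, 43(6):1132–1144, 2014. Numbering as in arXiv:1109.6042.

R. A. Olshen and L. J. Savage. A generalized unimodality. *Journal of Applied Probability*, 7:21–34, 1970.

A. Selvitella. On geometric probability distributions on the torus with applications to molecular biology. *Electronic Journal of Statistics*, 13:2717–2763, 2019.

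[SISND] *Shifted inverse stereographic normal distributions as a flexible distribution family on the hypertorus*. Manuscript. Theorem 1 and Appendices E and F.

## Appendix A Notation

**Notation 1.** *We write $\|\cdot\|$ for the Euclidean norm and $\lambda := \lambda_{max}(\Sigma)$ for the largest eigenvalue of $\Sigma$. Thus $u^T \Sigma^{-1} u \ge 1/\lambda$ for every unit vector $u$, with equality when $\Sigma u = \lambda u$.*

## Appendix B Proof of main theorem

*Proof of Theorem 1.* Outside $U_\mu$ the density is zero, and on the dense set $U_\mu$ it is positive, so all modes lie in $U_\mu$. There $1/(1+\cos(\alpha_i - \mu_i)) = (1+x_i^2)/2$, and (2) becomes

$$f_{\Sigma,\mu}(\alpha) = 2^{-n} C\, e^{F(x)}, \qquad F(x) := \sum_{i=1}^n \log(1+x_i^2) - \frac12 x^T \Sigma^{-1} x. \tag{3}$$

It therefore suffices to study the maxima and critical points of $F$ on $\mathbb{R}^n$. For a unit vector $u$ and $r > 0$,

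$$\frac1r \, \frac{d}{dr} F(ru) \;=\; \sum_{i=1}^n \frac{2u_i^2}{1 + r^2 u_i^2} \;-\; u^T \Sigma^{-1} u. \tag{4}$$

Since $\sum_i u_i^2 = 1$, the sum in (4) is strictly less than $2$ and tends to $2$ as $r \to 0$.

(a) Let $\lambda \le \frac12$. Then $u^T \Sigma^{-1} u \ge 2$, so (4) is negative for all $u$ and all $r > 0$. Hence $F$ has negative slope along every ray leaving the origin. Consequently $0$ is the strict global maximum, and no other point is critical or a local maximum.

(b) Let $\lambda > \frac12$ and choose $u$ with $\Sigma u = \lambda u$. Then $u^T \Sigma^{-1} u = 1/\lambda < 2$, so (4) is positive for small $r$, and $0$ is not a local maximum. Since

$$F(x) \le n \log(1 + \|x\|^2) - \frac{\|x\|^2}{2\lambda} \longrightarrow -\infty \qquad \text{as } \|x\| \to \infty,$$

$F$ attains its global maximum at some point $x^*$, necessarily nonzero. As $F$ is even, it also attains it at $-x^* \neq x^*$. $\square$
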